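\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\ve{\varepsilon}
\def\ph{\varphi}
\def\la{\langle}
\def\ra{\rangle}
\def\cE{\mathcal{E}}
\def\cN{\mathcal{N}}
\def\Int{\operatorname{int}}
\def\h{\hfill\Box}
\begin{document}

\title{Global Optimization of Sweeping Processes: Hidden Convexity and NP-Hardness in the Free-Time Corridor Crowd Motion Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns global optimality for controlled sweeping processes. Its main object is the free-time crowd motion problem in a corridor, with any number of agents of prescribed speeds. For individual destinations we prove that the problem is NP-hard in the ordinary sense. For a common destination we solve it completely: optimal controls are constant, and they are given by isotonic regression once a convex function of two variables has been minimized. We also obtain a polynomial-time approximation scheme for arbitrary destinations, provided that the price of time per agent is not small relative to the squared speeds. The solvable case is explained by a classification theorem. Consider a sweeping process with affine drift and free endpoint on a connected uniformly prox-regular set with pointed normal cones. Its local minimizers are global for all initial states, fixed horizons, and convex control costs if and only if the terminal cost depends only on an orthogonal factor of the process that evolves in a non-obtuse polyhedral cone, where the data are convex and monotone.
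\end{abstract}
{\em Keywords:} Sweeping processes, optimal control, global optimality, prox-regular sets, hidden convexity, computational complexity, motion models

\section{Introduction and Problem Formulation}

Moreau's {\em sweeping process} \cite{moreau} describes a point that moves freely inside a closed set $C\subset\R^n$ and is pushed back along the normal when it meets the boundary. With a drift $f$ and an additive control $w$, it reads
\begin{equation}\label{sp}
\dot x(t)\in f\big(x(t)\big)+w(t)-N_C\big(x(t)\big)\;\mbox{ a.e. }t\in[0,T],\qquad x(0)=x_0\in C.
\end{equation}
Maury and Venel \cite{mv} showed that crowds of rigid agents obey dynamics of this type.

Optimal control theory for \eqref{sp} has concentrated on {\em necessary conditions}, obtained by discrete approximations \cite{cm,cmn} or by penalization; see \cite{cz} and its bibliography. For free-time problems on nonconvex sets, Cao, Mordukhovich, Nguyen, Nguyen, and Thieu \cite{source} constructed convergent discrete approximations and derived optimality conditions for them. Continuous-time conditions followed in \cite{cmnp,brb}. These results describe a given local minimizer. They do not tell us whether a process satisfying the conditions is optimal, or whether an optimal process can be found at a reasonable cost. We address these two questions.

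Our general problem $(P)$ is to minimize
\begin{equation}\label{P}
J[w,T]:=\ph\big(x(T)\big)+\int_0^T\ell\big(t,w(t)\big)\,dt
\end{equation}
over $T>0$ and $w\in L^2([0,T];\R^n)$ subject to \eqref{sp}. We write $(P_T)$ when $T$ is fixed. Control constraints are encoded by infinite values of $\ell$, and there are no endpoint constraints. A controlled translation $C+u(t)$ of the set, as in \cite{source}, fits into \eqref{sp} by passing to the state $(x-u,u)\in C\times\R^n$.

The standard application of the theory is the {\em crowd motion problem in a corridor}. There are $N$ agents on a line, with centers $x_i$, radii $L_i$, and speeds $s_i>0$. Given $\tau>0$ and $x^{des}\in\R^N$, problem $(M)$ is
\begin{equation}\label{M}
\begin{cases}
\mbox{minimize }\;\displaystyle\|x(T)-x^{des}\|_1+\tau T+\frac12\int_0^T\|a(t)\|^2dt\;\mbox{ over }\;T\ge0,\;a\in L^2([0,T];\R^N),\\[1ex]
\dot x\in(s_1a_1,\ldots,s_Na_N)-N_C(x),\quad x(0)=x_0,\quad C:=\{x\mid x_{i+1}-x_i\ge L_i+L_{i+1},\;i<N\}.
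\end{cases}
\end{equation}
For two agents with a common destination, this is the problem of \cite[Section~8]{source}. The speeds are calibrated there through the optimal time and then held fixed in the optimality conditions; here they are simply data. Corridor problems were also studied in \cite{cm,cmn,several,cmnp}. Those papers extract candidates from necessary conditions, often after postulating constant controls, and work out examples with a few agents.

Our main results are the following.

{\bf(A)} Problem $(M)$ is {\em NP-hard} (Theorem~\ref{hard}), although its cost is convex and separable, its sweeping set is a polyhedral cone, and only neighbors interact. The reduction uses speeds of exponentially different sizes and an exponentially small $\tau$, so it gives ordinary rather than strong NP-hardness.

{\bf(B)} If $x^{des}_{i+1}-x^{des}_i\le L_i+L_{i+1}$ for all $i$, in particular for a common destination, then $(M)$ has an {\em explicit global solution} for every $N$ (Theorem~\ref{explicit}). This condition is exactly the one under which the terminal cost is convex in the control for all initial states.

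{\bf(C)} For arbitrary destinations, $(M)$ admits a polynomial-time approximation scheme on each class of instances where $N\max_is_i^2/\tau$ is bounded (Theorem~\ref{ptas}).

{\bf(D)} Under the standing assumptions of Section~\ref{prelim}, which allow nonconvex sets, we determine {\em all} triples $(C,f,\ph)$ with affine $f$ for which local minimizers of $(P_T)$ are global whatever $x_0$, $T$, and the convex cost $\ell$ are (Theorem~\ref{class}). The necessity part also holds for smooth Lipschitzian drifts.

The sufficiency parts of (B) and (D) build on known ideas. Least elements for complementarity problems with Z-matrices are classical \cite{cv}, and their dynamic version is a basic fact about the Harrison--Reiman reflection map \cite[Chapter~7]{cy}. Convexity with respect to an order was exploited in optimal control by Mignot \cite{mignot} for obstacle problems and by Rantzer and Bernhardsson \cite{rb} for differential equations. The projection formula for constant inputs is familiar from sticky particles \cite{bg,ns}. The plan in (A), which is to create exponentially many paths of equal cost and then filter them, goes back to Canny and Reif \cite{cr}. The closest complexity result known to us is the undecidability of stability for obliquely reflected paths \cite{gk}, which relies on specially designed reflection matrices. To our knowledge, (A), (C), the solution formula in (B), and the necessity part of (D) are new.

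Section~\ref{prelim} collects the assumptions and some known facts. Section~\ref{sec:class} proves the classification, and Section~\ref{sec:free} draws its consequences for free-time problems. Sections~\ref{sec:common}, \ref{sec:hard}, and \ref{sec:ptas} establish (B), (A), and (C), respectively. Section~\ref{sec:conc} lists open questions.

\section{Preliminaries and Standing Assumptions}\label{prelim}

The norm $\|\cdot\|$ is Euclidean, $\Pi(\cdot\,;K)$ is the projection onto a closed convex set $K$, and $A^*$ is the transpose of $A$. For a unit vector $\nu$, put $P_\nu g:=g-\la g,\nu\ra\nu$. We impose the following assumptions.

{\bf(H1)} The set $C$ is nonempty, closed, connected, and $\varrho$-prox-regular for some $\varrho>0$, i.e.,
\begin{equation}\label{prox}
\la v,x'-x\ra\le\frac{\|v\|}{2\varrho}\|x'-x\|^2\;\mbox{ for all }\;x,x'\in C,\;v\in N_C(x).
\end{equation}
None of the cones $N_C(x)$ contains a line.

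{\bf(H2)} The mapping $f\colon\R^n\to\R^n$ is $C^1$-smooth with bounded Jacobian, and $\ph\colon C\to\R$ is continuous.

{\bf(H3)} The running cost $\ell\colon[0,\infty)\times\R^n\to(-\infty,\infty]$ is a normal integrand, bounded from below and convex in $w$.

Under (H1) the proximal, limiting, and Clarke normal cones agree. This assumption covers closed convex sets with nonempty interior and connected sets of the type considered in \cite{source}. A {\em local minimizer} of $(P_T)$ is a control of finite cost that minimizes $J[\cdot,T]$ over some $L^2$-ball around it.

The existence and uniqueness in the next statement are due to Edmond and Thibault \cite{et}. The orthogonality holds because both $\dot x$ and $-\dot x$ are tangent to $C$, and the estimate follows from \eqref{prox} and Gronwall's lemma.

\begin{proposition}\label{wp}
Under {\rm(H1)} and {\rm(H2)}, system \eqref{sp} has a unique absolutely continuous solution. If $\dot x\in b-N_C(x)$ with $b\in L^1$, then the reaction $\xi:=\dot x-b$ satisfies
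\begin{equation}\label{orth}
\la\xi,\dot x\ra=0,\qquad\|\xi\|^2=-\la b,\xi\ra,\qquad\max\{\|\xi\|,\|\dot x\|\}\le\|b\|\quad\mbox{a.e.}
\end{equation}
For two such arcs we have, with the exponential factor omitted if $C$ is convex,
\begin{equation}\label{stab}
\|x(t)-x'(t)\|\le e^{(\|b\|_{L^1}+\|b'\|_{L^1})/2\varrho}\Big(\|x(0)-x'(0)\|+\int_0^t\|b-b'\|\,ds\Big).
\end{equation}
\end{proposition}

Thus the {\em solution maps} $x_0\mapsto x(T)$ of \eqref{sp} are continuous. Let $S_v$ be the time-one map of $\dot x\in v-N_C(x)$. Rescaling time and using \eqref{stab}, we see that the solution map for $w=v/\delta$ on $[0,\delta]$ tends to $S_v$ as $\delta\downarrow0$, uniformly on bounded sets.

Call a boundary point $z$ {\em regular} if $N_C(z)$ is a ray. Let $\cN$ be the closure of the set of inward unit normals at regular points. The following facts come from \cite{r79} and the gradient formula \cite[Theorem~2.5.1]{clarke}.

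\begin{proposition}\label{epi}
Under {\rm(H1)}, near each boundary point $z$ the set $C$ is the epigraph of a Lipschitzian function in suitable orthonormal coordinates. Hence $\Int C$ is connected and dense in $C$, and the convex cone $-N_C(z)$ is generated by its elements in $\cN$. If $z$ is regular, the vertical axis can be taken along the inward normal, and the function has zero derivative at $z$.
\end{proposition}

\section{Characterization of Hidden Convexity}\label{sec:class}

Given a closed convex cone $G$ with linear span $X$, put $G^+:=\{e\in X\mid\la g,e\ra\ge0\mbox{ for all }g\in G\}$. The subscript $X$ denotes orthogonal projection onto $X$.

\begin{theorem}\label{class}
Under {\rm(H1)} and {\rm(H2)}, consider the following properties.

{\bf(a)} For all $x_0\in C$, $T>0$, and $\ell$ satisfying {\rm(H3)}, every local minimizer of $(P_T)$ is global.

{\bf(b)} For all $x_0\in C$ and $T>0$, the function $w\mapsto\ph(x(T))$ is convex on $L^2([0,T];\R^n)$.

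{\bf(c)} There is a closed convex cone $G$ with span $X$ such that:
\begin{itemize}
\item[{\rm(c1)}] $C=K+C'$ with $C'\subset X^\perp$ and $K=\{x\in X\mid\la\nu_i,x\ra\ge c_i,\;i=1,\ldots,m\}$, where $m\ge0$ and the unit vectors $\nu_i\in X$ are linearly independent with $\la\nu_i,\nu_j\ra\le0$ for $i\ne j$.
\item[{\rm(c2)}] $\la g,\nu_i\ra\ge0$ and $P_{\nu_i}g\in G$ for all $g\in G$ and all $i$.
\item[{\rm(c3)}] On $C$, both $\ph$ and $f_X$ depend only on $x_X$. The function $\ph$ is convex on $K$, and $\ph(x)\le\ph(z)$ whenever $x,z\in K$ and $z-x\in G^+$. Moreover, $\la g,\nabla f(x)e\ra\ge0$ whenever $x\in C$, $g\in G$, $e\in G^+$, and $\la g,e\ra=0$.
\end{itemize}
Then {\rm(b)}$\Rightarrow${\rm(a)}$\Rightarrow${\rm(c)}. Conversely, {\rm(c)} implies {\rm(b)} if $\la g,f(\cdot)\ra$ is convex on $K$ for every $g\in G$. In particular, the three properties are equivalent when $f$ is affine.
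\end{theorem}

If $f=0$, we may always take for $G$ the recession cone of $K$. Indeed, this cone satisfies (c2) because $\la\nu_i,\nu_j\ra\le0$, and its dual is generated by the $\nu_i$. Condition (c3) then says that $\ph$ is a convex function of $x_X$ that does not decrease along nonnegative combinations of the $\nu_i$.

The sufficiency rests on a comparison principle.

\begin{proposition}\label{comp}
Let {\rm(c)} hold with $X=\R^n$, so that $C=K$.

{\bf(i)} If $x,z\in K$ and $g:=\Pi(x-z;G)$, then $g$ is orthogonal to $N_K(x)$.

{\bf(ii)} Let $x(\cdot)$ solve \eqref{sp}, and let $z\colon[0,T]\to K$ be absolutely continuous with $z(0)=x_0$ and $\dot z-f(z)-w\in G^+$ a.e. Then $z(t)-x(t)\in G^+$ for all $t$.
\end{proposition}
{\bf Proof}. By Moreau's decomposition, $e:=g+z-x$ belongs to $G^+$ and $\la g,e\ra=0$. If the $i$th constraint is active at $x$, then $\la\nu_i,z-x\ra\ge0$, and (c2) gives
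$$
0\le\la P_{\nu_i}g,e\ra=-\la g,\nu_i\ra\big(\la g,\nu_i\ra+\la\nu_i,z-x\ra\big)\le-\la g,\nu_i\ra^2.
$$
This proves (i). For (ii), define $g(t)$ and $e(t)$ in the same way. The gradient of $\frac12\|\Pi(\cdot\,;G)\|^2$ is $\Pi(\cdot\,;G)$. Hence (i) and (c3) yield
$$
\frac{d}{dt}\frac{\|g\|^2}{2}=\la g,\dot x-\dot z\ra\le\la g,f(x)-f(z)\ra=\int_0^1\big\la g,\nabla f\big(z+s(x-z)\big)(g-e)\big\ra ds\le\|\nabla f\|_\infty\|g\|^2.
$$
Thus $g\equiv0$, which means that $z-x\in G^+$. $\h$

\medskip\noindent
{\bf Proof of Theorem~\ref{class}}. The implication (b)$\Rightarrow$(a) is clear. Suppose that (c) holds and that the functions $\la g,f\ra$ are convex on $K$. Since $x_X$ solves a sweeping process on $K$, we may assume that $X=\R^n$. Take a convex combination $w$ of two controls, and let $z$ be the same combination of their trajectories. The reactions lie in $G^+$ by (c2), so the convexity of $\la g,f\ra$ gives $\dot z-f(z)-w\in G^+$. By Proposition~\ref{comp}(ii), the trajectory $x$ of $w$ satisfies $\ph(x(T))\le\ph(z(T))$. The convexity of $\ph$ now gives (b).

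We prove (a)$\Rightarrow$(c) in four steps. Let $\Psi_0$ consist of the functions $x_0\mapsto\ph(x(T))$ on $C$ generated by piecewise constant controls with $T\ge0$. Let $\Psi$ be its closure under locally uniform convergence. Then $\Psi$ is stable under composition with the solution maps of such controls, and therefore with the maps $S_v$.

\noindent{\bf Step~1:} {\em Each $\psi\in\Psi$ is convex on every ball in $\Int C$.} It suffices to consider $\psi\in\Psi_0$, generated by $w^0$ on $[0,T_0]$. If the claim fails, there are a segment $[x_0,x_0+v]\subset\Int C$ and numbers $\theta_0\in(0,1)$ and $c$ such that $\chi(\theta):=\psi(x_0+\theta v)+c\theta$ satisfies $\chi(0)=\chi(1)<\chi(\theta_0)$. After a small change of $c$, the minima of $\chi$ over $[0,\theta_0]$ and $[\theta_0,1]$ are distinct and both less than $\chi(\theta_0)$.

Put $T:=\delta+T_0$. Choose $\ell$ so that on $[0,\delta]$ the admissible values are $w=\alpha v/\delta$ with $\alpha\in[0,1]$, at the cost $c\alpha/\delta$, while afterwards only $w^0(t-\delta)$ is admissible, at zero cost. For small $\delta$, all feasible trajectories stay in $\Int C$ on $[0,\delta]$ and solve $\dot x=f(x)+w$ there. Thus $J$ is weakly continuous on the weakly compact feasible set. Moreover, $J=\chi(\theta)+o(1)$ uniformly as $\delta\downarrow0$, where $\theta$ is the mean value of $\alpha(\cdot)$. For small $\delta$, the minima of $J$ over $\{\theta\le\theta_0\}$ and $\{\theta\ge\theta_0\}$ are therefore distinct and are attained with $\theta\ne\theta_0$. We get two local minimizers of different costs, contrary to (a).

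\noindent{\bf Step~2:} {\em Constructing the cone $G$.} Let $G_0$ be the set of all gradients of functions in $\Psi$ at interior points of differentiability, and let $G$ be the closed convex cone it generates. We claim that
\begin{equation}\label{inv}
\la g,\nu\ra\ge0\;\mbox{ and }\;P_\nu g\in G\;\mbox{ for all }\;g\in G,\;\nu\in\cN.
\end{equation}
It is enough to take $g\in G_0$ and the inward unit normal $\nu$ at a regular point $z$. Any two interior points are joined by a polygonal path in $\Int C$, and the corresponding composition of maps $S_v$ is a translation near the first point. Hence $g$ is the gradient of some function in $\Psi$ at any prescribed interior point. By Proposition~\ref{epi}, for small $\delta>0$ the map $S_{\delta\nu}$ translates a neighborhood of $z$ in $C$ into $\Int C$. So there is $\psi\in\Psi$ with $\psi(x)=\psi(z)+\la g,x-z\ra+o(\|x-z\|)$ on $C$. For small $\ve>0$, the functions
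$$
\psi_\ve(y):=\ve^{-1}\Big[\psi\big(S_{-2\ve\nu}(z+2\ve\nu+\ve y)\big)-\psi(z)\Big],\qquad\|y\|<1,
$$
are convex by Step~1, and their gradients belong to $G_0$.

In the variable $(x-z)/\ve$, the trajectory involved here starts at $2\nu+y$ and has velocity $-2\nu$ off the boundary. Its reaction has norm at most $2$ and direction $\nu+o(1)$. The rescaled boundary tends to $\nu^\perp$ uniformly on bounded sets. Consequently, the tangential component changes by $o(1)$, and the normal component ends at $\max\{\la y,\nu\ra,0\}+o(1)$. This shows that
$$
\psi_\ve(y)\to\la g,y\ra+\la g,\nu\ra\max\{-\la y,\nu\ra,0\}.
$$
The limit is convex, so $\la g,\nu\ra\ge0$. Its gradient equals $P_\nu g$ where $\la y,\nu\ra<0$. By the convergence of gradients of convex functions \cite[Theorem~24.5]{rock}, we get $P_\nu g\in G$. This proves \eqref{inv}.

Next let $\Gamma_t$ be the flow of $f$, and take $x\in\Int C$ and a small $t>0$. Near $x$, the map $\Gamma_t$ is the solution map for $w=0$. Realizing $g\in G_0$ as a gradient at $\Gamma_t(x)$, we get $\nabla\Gamma_t(x)^*G\subset G$. Differentiation at $t=0$ gives $\nabla f(x)^*X\subset X$ and the last inequality in (c3). Both extend to all $x\in C$ by continuity.

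\noindent{\bf Step~3:} {\em Classifying the normals.} Call $\nu\in\cN$ {\em essential} if it is not orthogonal to $X$. Such a vector belongs to $X$, since $\la g,\nu\ra\nu=g-P_\nu g$. Suppose that $\nu\ne\nu'$ in $\cN$ satisfy $c:=\la\nu,\nu'\ra>0$. For $g\in G$, \eqref{inv} gives
$$
0\le\la P_\nu P_{\nu'}g,\nu'\ra=-c\,\la P_{\nu'}g,\nu\ra\le0.
$$
Thus $\la g,\nu\ra=c\la g,\nu'\ra$, and symmetrically $\la g,\nu'\ra=c\la g,\nu\ra$. Since $c<1$, neither vector is essential.

Hence an essential normal has a nonpositive product with every other member of $\cN$. There are thus finitely many essential normals $\nu_1,\ldots,\nu_m$, and they are isolated in $\cN$. Some $g\in G$ has a positive product with all of them. They are also linearly independent. Indeed, if $v$ is a nonnegative combination of each of two disjoint subfamilies, then $\|v\|^2\le0$, and pairing with $g$ shows that all the coefficients vanish.

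\noindent{\bf Step~4:} {\em Splitting the set.} Let $e_1,\ldots,e_m$ be the basis of ${\rm span}\{\nu_j\}$ dual to $\nu_1,\ldots,\nu_m$. By \eqref{orth}, a constant input $v$ meets no reaction at points where it has nonnegative products with all inward normals. Together with Proposition~\ref{epi}, this gives
\begin{equation}\label{rec}
C+v\subset C\;\mbox{ whenever }\;v\in X\;\mbox{ and }\;\la v,\nu_j\ra\ge0\;\mbox{ for all }j.
\end{equation}
Fix $i$. The set $F:=\{z\in C\mid-\nu_i\in N_C(z)\}$ is closed, and it is nonempty because $\nu_i$ is isolated in $\cN$. For $x\in C$, put $\theta(x):=\inf\{t\ge0\mid x-te_i\in F\}\in[0,\infty]$. All members of $\cN\setminus\{\nu_i\}$ are orthogonal to $e_i$, so the input $-e_i$ meets no reaction outside $F$. Hence $x-te_i\in C$ for $0\le t\le\theta(x)$. By \eqref{prox}, $x-te_i\notin C$ for $t$ slightly larger than $\theta(x)$. Thus $\theta$ is lower semicontinuous because $F$ is closed, and upper semicontinuous because $C$ is closed.

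Consider the continuous function $\lambda(x):=\la\nu_i,x\ra-\theta(x)$ with values in $[-\infty,\infty)$. Where it is finite, apply \eqref{prox} at the two points $x-\theta(x)e_i$ and $x'-\theta(x')e_i$ of $F$. This gives
$$
|\lambda(x)-\lambda(x')|\le{\rm const}\cdot\big(\|x-x'\|^2+|\lambda(x)-\lambda(x')|^2\big).
$$
Hence $\lambda$ has zero derivative on the nonempty open part of $\Int C$ where it is finite. Each finite level set is therefore open and closed in the connected set $\Int C$, so $\lambda$ equals a constant $c_i$ on $C$.

We have shown that every $x\in C$ satisfies $\la\nu_i,x\ra\ge c_i$, and that $x+te_i\in C$ whenever $\la\nu_i,x\ra+t\ge c_i$. Changing one coordinate at a time and using \eqref{rec}, we obtain (c1). Property (c2) is contained in \eqref{inv}. The gradients of $\ph$ and of $\la g,f\ra$, $g\in X$, lie in $X$, and the interior of $C'$ in $X^\perp$ is connected. So $\ph$ and $f_X$ depend only on $x_X$. Finally, $\ph$ is locally convex on the interior of $K$ with subgradients in $G$. It is therefore convex and monotone on $K$ as required in (c3). $\h$

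\medskip
The theorem has a negative consequence for the {\em planar} model. The admissible configurations of $N\ge2$ congruent disks satisfy (H1); see \cite{mv}. The boundary of this set contains no open piece of a hyperplane, so $m=0$. The only lines along which the set is invariant are common translations of all the disks. Thus, unless $\ph$ depends only on the center of mass, some problem $(P_T)$ with a convex running cost has a nonglobal local minimizer.

\section{Necessary and Sufficient Conditions for Free-Time Problems}\label{sec:free}

Without drift, the convexity extends to the time variable, and a single implicit Euler step is exact.

\begin{theorem}\label{free}
Let $f=0$, and let {\rm(c)} hold with $X=\R^n$ and with $G$ the recession cone of $K=C$. Let $\ell=\ell(w)$ satisfy {\rm(H3)}, and put $\Phi:=\ph(\Pi(\cdot\,;K))$.

{\bf(i)} For a constant control $w$ we have $x(t)=\Pi(x_0+tw;K)$. A constraint that is active at some positive time stays active afterwards.

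{\bf(ii)} The function $\Phi$ is convex, and $(P)$ has the same optimal value as the convex program
\begin{equation}\label{cp}
\mbox{minimize }\;\ph(z)+T\ell(W/T)\;\mbox{ subject to }\;z\in K,\quad z-x_0-W\in G^+,\quad T>0.
\end{equation}
Each solution of \eqref{cp} gives the optimal pair $(W/T,T)$. If $\ell$ is strictly convex, all optimal controls are constant.

{\bf(iii)} A constant control $w$ and a time $T>0$ of finite cost are globally optimal if and only if there is $p\in\partial\Phi(x_0+Tw)$ with
$$
\ell(v)+\la p,v\ra\ge\ell(w)+\la p,w\ra=0\;\mbox{ for all }\;v\in\R^n.
$$
\end{theorem}
{\bf Proof}. Let $b\in\R^n$ and $x:=\Pi(b;K)$, so that $x-b\in-N_K(x)\subset G^+$. Take $z\in K$ with $z-b\in G^+$. By Proposition~\ref{comp}(i), the vector $g:=\Pi(x-z;G)$ satisfies $\|g\|^2=\la g,x-b\ra+\la g,b-z\ra\le0$. Therefore
\begin{equation}\label{least}
z-\Pi(b;K)\in G^+,\quad\mbox{ and hence }\quad\Phi(b)=\min\{\ph(z)\mid z\in K,\;z-b\in G^+\}.
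\end{equation}
In particular, $\Phi$ is convex.

For (i), let $z(\cdot)$ be the affine arc from $x_0$ to $\Pi(x_0+Tw;K)$. Proposition~\ref{comp}(ii) gives $z(t)-x(t)=\sum_j\beta_j(t)\nu_j$ with $\beta_j\ge0$. On the other hand, $x(T)-z(T)\in G^+$ by \eqref{least}. Thus $x(T)=z(T)$. Suppose that the $i$th constraint is inactive at $T$. Then the coefficient of $\nu_i$ in $z(t)-x_0-tw$ is zero, while that in $x(t)-x_0-tw$ is nonnegative. So $\beta_i=0$, and $\la\nu_i,x(t)\ra\ge\la\nu_i,z(t)\ra>c_i$ for $0<t\le T$. This proves (i).

For any control, the triple $(x(T),\int_0^Tw\,dt,T)$ is feasible in \eqref{cp}. Now (ii) follows from Jensen's inequality, (i), and \eqref{least}. Finally, $(w,T)$ is optimal if and only if $(Tw,T)$ minimizes $\Phi(x_0+W)+T'\ell(W/T')$ over $W$ and $T'>0$. By the convex sum rule, this means that it minimizes $\la p,W\ra+T'\ell(W/T')$ for some $p\in\partial\Phi(x_0+Tw)$. The last function is positively homogeneous, which gives (iii). $\h$

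\section{Solution of the Corridor Model with a Common Destination}\label{sec:common}

Subtract $\sum_{j<i}(L_j+L_{j+1})$ from $x_i$ and from $x_i^{des}$, and denote the results by $z_i$ and $y_i$. The sweeping set becomes $K:=\{z\mid z_1\le\ldots\le z_N\}$, the initial state is $z^0\in K$, and the terminal cost is $\ph(z)=\|z-y\|_1$. With $w_i:=s_ia_i$, the dynamics are
\begin{equation}\label{chain}
\dot z_i=w_i+\eta_{i-1}-\eta_i,\qquad\eta_i\ge0,\qquad\eta_i(z_{i+1}-z_i)=0,\qquad\eta_0=\eta_N=0.
\end{equation}
The set $K$ satisfies (c1) and (c2) with $G=K$.

For $\zeta\in\R$, let $\mu(\zeta)$ minimize $\sum_is_i^2\big(\mu_i-(z_i^0-\zeta)/s_i^2\big)^2$ over $\mu\in K$. This is a weighted isotonic regression. It is computable in $O(N)$ operations and equals (see \cite{bbbb,bc})
$$
\mu_i(\zeta)=\max_{j\le i}\;\min_{k\ge i}\;\frac{(z^0_j-\zeta)+\ldots+(z^0_k-\zeta)}{s_j^2+\ldots+s_k^2}.
$$
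For $T\ge0$, put $h_T(\mu):=\max_{|q|\le1}(q\mu-Tq^2/2)$ and
$$
V(\zeta,T):=\sum_{i=1}^N|\zeta-y_i|+\tau T+\sum_{i=1}^Ns_i^2\,h_T\big(\mu_i(\zeta)\big).
$$

\begin{theorem}\label{explicit}
The terminal cost in $(M)$ is convex in the control for all initial states and all $T$ if and only if
\begin{equation}\label{gather}
x^{des}_{i+1}-x^{des}_i\le L_i+L_{i+1}\;\mbox{ for all }i<N,\quad\mbox{i.e.,}\quad y_1\ge\ldots\ge y_N.
\end{equation}
If \eqref{gather} holds, then $V$ is convex and attains its minimum on $\R\times[0,\infty)$, and this minimum is the optimal value of $(M)$. The optimal processes with $T>0$ are exactly the constant controls
\begin{equation}\label{opt}
a_i=-s_iq_i,\qquad q_i:=\Pi\big(\mu_i(\zeta)/T;[-1,1]\big),
\end{equation}
where $(\zeta,T)$ minimizes $V$. Along these processes, agents in contact at a positive time never separate. The value of $V$ and a subgradient at any point can be computed in $O(N)$ operations.
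\end{theorem}
{\bf Proof}. If $y_i<y_{i+1}$, there is an interior point of $K$ where $\ph$ is differentiable with $\partial\ph/\partial z_i=1$ and $\partial\ph/\partial z_{i+1}=-1$. This violates \eqref{inv}, so (b) fails. Under \eqref{gather}, the subgradient $({\rm sign}(z_i-y_i))_i$ of $\ph$ at any $z\in K$ belongs to $K$. Hence (c3) holds, and Theorems~\ref{class} and~\ref{free} apply. Furthermore, for $z\in K$ the intervals with endpoints $z_i,y_i$ intersect pairwise and thus have a common point. Therefore
\begin{equation}\label{helly}
\ph(z)=\min_\zeta\sum_i\big(|z_i-\zeta|+|\zeta-y_i|\big).
\end{equation}

Fix $\zeta$. The optimality conditions for $\mu=\mu(\zeta)$ read
$$
s_i^2\mu_i-(z_i^0-\zeta)=Y_{i-1}-Y_i,\qquad Y_i\ge0,\qquad Y_i(\mu_{i+1}-\mu_i)=0,\qquad Y_0=Y_N=0.
$$
Let $Q:=K\cap[-1,1]^N$. It follows that $\sum q_i(z_i^0-\zeta)\le\sum s_i^2q_i\mu_i$ for $q\in Q$, with equality when $q_i$ is a function of $\mu_i$ alone. Consequently,
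\begin{equation}\label{dual}
\sum_is_i^2h_T(\mu_i)=\max_{q\in Q}\sum_i\Big(q_i(z_i^0-\zeta)-\frac T2s_i^2q_i^2\Big).
\end{equation}
The maximum is attained at the vector $q$ from \eqref{opt}, or at $q={\rm sign}\,\mu$ if $T=0$. Thus $V$ is convex, and $\big(\sum({\rm sign}(\zeta-y_i)-q_i),\,\tau-\frac12\sum s_i^2q_i^2\big)$ is a subgradient. Clearly $V$ is coercive. By \eqref{helly} and \eqref{dual}, $\min_\zeta V(\zeta,0)=\ph(z^0)$, which is the cost for $T=0$.

Now let $T>0$, and take $q$ from \eqref{opt}. Every $(z,W,T)$ feasible in \eqref{cp} satisfies
$$
\sum_i\Big(|z_i-\zeta|+\frac{W_i^2}{2Ts_i^2}\Big)\ge\sum_i\Big(q_i(z_i^0-\zeta+W_i)+\frac{W_i^2}{2Ts_i^2}\Big)\ge\sum_is_i^2h_T(\mu_i),
$$
and the last inequality is strict unless $W_i=-Ts_i^2q_i$ for all $i$. We show that equality is attained for this $W$. The vector $b_i:=s_i^2(\mu_i-Tq_i)$ is negative on an initial block of indices, where $q_i=-1$. It is positive on a final block, where $q_i=1$, and zero in between. Replace $b$ on each of these two blocks by its unweighted isotonic regression. The resulting vector $\tilde b\in K$ has the same signs and block sums as $b$, and $\tilde b-b\in K^+$. Then $z_i:=\zeta+\tilde b_i$ is feasible, since $z_i-z_i^0-W_i=\tilde b_i-b_i+Y_{i-1}-Y_i$. It gives equality because $\sum|z_i-\zeta|=\la q,b\ra$. The remaining assertions follow from \eqref{helly} and Theorem~\ref{free}. $\h$

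\medskip
As an illustration, take the data of \cite[Section~8]{source}: $x_0=(-48,-24)$, $x^{des}=0$, $L_1=L_2=3$, and $\tau=1$, with the speeds fixed at the values $s_1^2=1.6$ and $s_2^2=0.4$ found there. Choosing $q=(-1,-1)$ in \eqref{dual} gives $V\ge72$. The controls $a_i=s_i$ of \cite{source} attain this bound for every $T\le33$, so they are globally optimal for these times. The time $T\approx37.94$ reported there carries the front agent past the destination and costs about $81.9$.

\section{NP-Hardness for Individual Destinations}\label{sec:hard}

The dynamics \eqref{chain} are invariant under rescaling of time. Passing to $[0,1]$ and minimizing over $T$ shows that
\begin{equation}\label{norm}
\inf(M)=\inf_{a\in L^2([0,1];\R^N)}\big\{\|z(1)-y\|_1+\vartheta\|a\|_{L^2}\big\},\qquad\vartheta:=\sqrt{2\tau},
\end{equation}
where the best horizon for $a$ is $\|a\|_{L^2}/\vartheta$. If all the speeds equal $s$, then by \eqref{orth} this is the minimum of the convex function $\|z-y\|_1+\vartheta\|z-z^0\|/s$ over $K$. So both unequal speeds and individual destinations are essential in the next result.

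\begin{theorem}\label{hard}
It is NP-hard to decide, for rational data given in binary, whether the optimal value of $(M)$ is less than a given rational number. This holds even if all radii equal $1$ and $x^{des}\in C$, with or without the additional constraints $|a_i|\le1$.
\end{theorem}

The construction is a relay of teams working at rapidly decreasing spatial scales. Each team can do its job in two ways, one of which delays all later teams by a prescribed fraction of the remaining time. The two ways are tuned to be equally good. The last few agents reward the schedules that end at a prescribed moment.

We temporarily allow {\em passive} agents, for which $s_i=0$. The {\em work} of agent $i$ on an interval is $\int|w_i|$, and its {\em energy} is $\int a_i^2$. Work $W$ done in time $u$ requires energy at least $W^2/(s_i^2u)$, with equality if $|w_i|$ is constant. A {\em cluster} is a maximal set of agents with the same position. For a.e.\ $t$, its members have a common velocity $v$, and summation in \eqref{chain} gives
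\begin{equation}\label{cluster}
|I|\,v\le\sum_{i\in I}w_i\;\mbox{ for each initial segment $I$ of a cluster},\qquad|I|\,v\ge\sum_{i\in I}w_i\;\mbox{ for each final segment $I$}.
\end{equation}
By \eqref{chain}, a positive gap between adjacent passive agents cannot grow, so they stay together if they start together.

A {\em team} of size $m\ge2$ consists of $m-1$ consecutive passive agents and a {\em leader} directly ahead of them, all starting at one point. We write $\beta(t)$ for the position of its passive members and $\pi(t)$ for that of its leader.

\begin{proposition}\label{work}
Consider a team of size $m$ whose leader has index $l$ and does the work $W(t',t)$ on $[t',t]$.

{\bf(i)} Let $1\le j\le m-1$. Suppose that agents $l+1,\ldots,l+j$ start at $-\rho$, that agent $l+1$ is passive, and that $\pi\le-\rho$ on $[0,t']$. Then for $t\ge t'$,
$$
(j+1)\big(\pi(t)-\max\{\beta(t),-\rho\}\big)\le W(t',t)+\sum_{i=l+1}^{l+j}\int_0^t|w_i|\,ds.
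$$

{\bf(ii)} Put $Y:=\int_t^1\eta_l\,ds$. Then $W(t,1)\ge\pi(t)-\pi(1)-Y$. If $\beta(t)>\beta(1)$, then also
$$
W(t,1)\ge(m-1)\big(\beta(t)-\beta(1)\big)+\pi(t)+\pi(1)-2\beta(1)-Y.
$$
\end{proposition}
{\bf Proof}. For (i), consider $F:=\sum_ic_i\max\{z_i,-\rho\}$, where $c_{l-1}=-(j+1)$, $c_{l+1}=2$, $c_{l+2}=\ldots=c_{l+j}=1$, and the other $c_i$ vanish. Then $F(0)=0$, and $F(t)$ majorizes the left-hand side. Only clusters $I$ located to the right of $-\rho$ contribute to $\dot F$, each by $c(I)v$ with $c(I):=\sum_{i\in I}c_i$. Before $t'$ they do not contain the leader. So it suffices to show that $c(I)v\le\sum|w_i|$, summed over $I':=I\cap[l,l+j]$. We may assume that $c(I)\ne0$, and we use \eqref{cluster}.

Suppose that $l-1\in I$, so that $-(j+1)\le c(I)<0$. If $I$ ends at $l-1$, then $v\ge0$. Otherwise $I$ ends in $[l,l+j-1]$, and its final segment beginning with the first member of the team has at least $m\ge j+1$ agents. This gives the bound. Now suppose that $l-1\notin I$, so that $c(I)>0$. If $I$ begins at $l+1$, then $v\le0$. Otherwise $I'$ is an initial segment with $|I'|=c(I)$, which again gives the bound.

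The first inequality in (ii) follows from $\dot\pi\ge w_l-\eta_l$. For the second, note that $\beta$ can decrease only while $\beta=\pi$. Let $t''>t$ be the last time when $\beta=\pi$, so that $\pi(t'')=\beta(t'')\le\beta(1)$. Summing \eqref{chain} over the team gives
$$
W(t,t'')\ge(m-1)\big(\beta(t)-\beta(1)\big)+\pi(t)-\beta(1)-Y.
$$
After $t''$ we have $\dot\pi\le w_l$, and hence $W(t'',1)\ge\pi(1)-\beta(1)$. $\h$

\medskip
We also use the following relation for $A,R\ge0$ and $0<x<1$:
\begin{equation}\label{H}
\frac{A^2}{1-x}+\frac{R^2}{x}=(A+R)^2+\frac{\big((A+R)x-R\big)^2}{x(1-x)}\ge H(A,R,x):=(A+R)^2+4\big((A+R)x-R\big)^2.
\end{equation}

\noindent{\bf Proof of Theorem~\ref{hard}}. We reduce from the NP-complete problem {\sc Exact Cover by 3-Sets} \cite{gj}. Its input is a list of $n\ge h$ triples in $\{1,\ldots,3h\}$, and it asks whether some of them partition this set.

\noindent{\bf Step~1:} {\em Choosing the constants.} Put $L:=30h\,(3h)!$ and $p_i:=L+1+(i-1)(3h)!$ for $i\le3h$. These integers are odd and lie in $(L,1.1L]$. They are pairwise coprime, because a common prime divisor of two of them would divide $(3h)!$. Define
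$$
r_k:=\frac{1}{160nL^3}\prod_{i\in\text{triple }k}p_i,\qquad u^*:=\frac{1}{(160nL^3)^h}\prod_{i=1}^{3h}p_i.
$$
Comparing first the powers of $2$ and then those of the $p_i$, we see that $\prod_{k\in S}r_k=u^*$ if and only if $S$ is an exact cover. Otherwise the two numbers differ by at least $(160nL^3)^{-n}$.

Let $m_k:=101n+1-k$ for $k=1,\ldots,n+1$. For $k\le n$, put
$$
e_k:=\frac{m_kr_k}{1-r_k},\qquad E_k:=m_k+e_k,\qquad\gamma_k:=\frac{2m_ke_k+1}{2m_k+2},\qquad d_k:=\sqrt{e_k^2-(1-\gamma_k)^2}.
$$
Then $e_k\in[0.62,0.85]$, $\gamma_k\in[0.5,0.85]$, $d_k\in[1/3,1]$, and
\begin{equation}\label{tie}
e_k/E_k=r_k,\qquad(1-\gamma_k)^2+d_k^2=e_k^2,\qquad(m_k+\gamma_k)^2+d_k^2=E_k^2.
\end{equation}
Next put
$$
b_1:=\frac{u^*}{4},\qquad b_0:=\sqrt{1-b_1^2},\qquad D_n:=2+b_0,\qquad v^*:=\frac{b_0u^*}{D_n},\qquad\kappa:=\frac{b_1(1-v^*)}{v^*}.
$$
Since $u^*<0.01$, we have $b_0>0.99$, $\kappa>1/2$, and $\kappa+b_1<1$. Note that $v^*=b_1/(\kappa+b_1)$. Going down from $k=n$, define $\lambda_k:=D_k/d_k\ge1$ and $D_{k-1}:=\lambda_kE_k$. Finally, set $\lambda_{n+1}:=1$, $\gamma_{n+1}:=0$, and
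$$
\cE^*:=D_0^2+(\kappa+b_1)^2.
$$

\noindent{\bf Step~2:} {\em Constructing the crowd.} Let $\ve>0$ be small and $\rho_k:=\ve^k$. The constants in $O(\cdot)$ below are independent of $\ve$ and at most $2^{{\rm poly}(n)}$. ``Small'' means less than the reciprocal of such a constant. From rear to front, the crowd consists of the following $O(n^2)$ agents.
\begin{itemize}
\item A {\em starter} of speed $1$, whose initial position and target are $-\rho_1$.
\item Teams $k=1,\ldots,n+1$ of sizes $m_k$. Team $1$ starts at $-\rho_1$, and team $k+1$ starts at $-\rho_k$. The passive members of team $k$ have the target $-\rho_k$. Its leader has speed $\rho_k/\lambda_k$ and the target $-(1-\gamma_k)\rho_k$.
\item A passive {\em load}, and then a {\em scout} of speed $\rho_{n+1}/\kappa$. Both start at $-\rho_{n+1}$ and have the target $0$.
\end{itemize}
The vector $y$ of targets belongs to $K$. We write $\cE:=\|a\|^2_{L^2}$ for the total energy on $[0,1]$.

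\noindent{\bf Step~3:} {\em If an exact cover $S$ exists, then $y$ is reached with $\cE\le\cE^*+O(\ve)$.} Put $u_k:=\prod_{j\in S,\,j\le k}r_j$ and $t_k:=1-u_k$ for $0\le k\le n$, so that $u_n=u^*$. Let $k'$ denote the least element of $S\cup\{n+1\}$ greater than $k$. In each phase below the acting agent keeps $|w_i|$ constant, and the controls vanish at all other times.

During a preliminary interval $[-\ve,0]$, the starter pushes teams $1,\ldots,0'$ to $-\rho_{0'}$ and returns. This takes energy $O(\rho_1^2/\ve)=O(\ve)$.

If $k\in S$, then team $k$ is at $-\rho_k$ at time $t_{k-1}$. During $[t_{k-1},t_k]$, its leader pushes teams $k+1,\ldots,k'$ to $-\rho_{k'}$. Since $1+m_{k+1}=m_k$, the work is $m_k\rho_k+O(\rho_{k+1})$. During $[t_k,1]$ the leader retreats to its target, with work at most $(1-\gamma_k)\rho_k$.

If $k\notin S$ and $k\le n$, then team $k$ is at $-\rho_{k'}$ at time $t_k=t_{k-1}$. During $[t_k,1]$, its leader pushes the passive members back to $-\rho_k$ and then advances to its own target. The work is at most $(m_k+\gamma_k)\rho_k$.

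These motions do not obstruct each other. Indeed, after $t_k$ the passive members of team $k+1$ have speed $O(\rho_{k+1})$ and stay in $[-\rho_{k+1},0]$. Leader $k$ retreats faster than they do, and if it turns, it stays behind $-\rho_{k+1}$ from then on. By \eqref{H} and \eqref{tie}, in both cases the energy of leader $k$ is at most $D_{k-1}^2/u_{k-1}-D_k^2/u_k+O(\ve)$.

The scout walks to $0$ during $[0,1-v^*]$. Behind it, leader $n+1$ pushes the load to $0$ during $[1-u^*,1-v^*]$ and then returns. By \eqref{H}, these two agents spend the energy
$$
\frac{4}{u^*-v^*}+\frac{b_0^2+b_1^2}{v^*}+\frac{\kappa^2}{1-v^*}=\frac{D_n^2}{u^*}+(\kappa+b_1)^2.
$$
Summing and rescaling $[-\ve,1]$ to $[0,1]$ proves the claim. The control constructed here satisfies $\|a\|_\infty=O(1)$.

\noindent{\bf Step~4:} {\em Estimating the work of an arbitrary control.} Suppose that a control satisfies
\begin{equation}\label{near}
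\|z(1)-y\|_1\le\rho_{n+2}\quad\mbox{and}\quad\cE\le\cE^*+\sqrt\ve.
\end{equation}
Let $\beta_k$ and $\pi_k$ refer to team $k$, and put $\Lambda:=\sqrt{\cE^*+1}$. The total work of leader $k$ is at most $\Lambda\rho_k$, and that of the scout is at most $2\Lambda\rho_{n+1}$. The passive members of team $k+1$ advance only while leader $k$ touches them. While leader $k+1$ is detached from them, it advances by no more than its own work. Hence
$$
\pi_{k+1}(t)\le\max\Big\{-\rho_k,\;\max_{s\le t}\pi_k(s)\Big\}+\Lambda\rho_{k+1},\qquad k=1,\ldots,n.
$$
Since $\pi_{k+1}(1)>-2\rho_{k+1}$, there is a first time $t_k$ with $\pi_k(t_k)=-(\Lambda+2)\rho_{k+1}$. Moreover, $\pi_{k+1}\le-2\rho_{k+1}$ on $[0,t_k]$.

The load advances only while leader $n+1$ touches it. Let $t_{n+1}$ be the last time of their contact, so that $\pi_{n+1}(t_{n+1})\ge-\rho_{n+2}$. With $t_0:=0$, we get $t_0<t_1<\ldots<t_{n+1}<1$. Put $u_k:=1-t_k$. Let $\rho_kA_k$ and $\rho_kB_k$ be the work of leader $k$ on $[t_{k-1},t_k]$ and on $[t_k,1]$, respectively. Let $\rho_{n+1}q$ be the work of the scout on $[0,t_{n+1}]$. Finally, put
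$$
\theta_k:=\Pi\big(-\beta_k(t_k)/\rho_k;[0,1]\big).
$$
Apply Proposition~\ref{work}(i) with $j=m_{k+1}=m_k-1$ for $k\le n$, and with $j=1,2$ for $k=n+1$. This gives
\begin{equation}\label{A}
A_k\ge m_k\theta_k-O(\ve)\;\;(k\le n),\qquad A_{n+1}\ge2\theta_{n+1}-O(\ve),\qquad A_{n+1}+q\ge3\theta_{n+1}-O(\ve).
\end{equation}

Next apply Proposition~\ref{work}(ii) at $t=t_k$. For $k=n+1$ we have $Y=0$. For $k\le n$, the agents ahead of leader $k$ are not behind $-(\Lambda+2)\rho_{k+1}$ at time $t_k$, end no farther than $\rho_{n+2}$, and do work $O(\rho_{k+1})$. Summing \eqref{chain} over them gives $Y=O(\rho_{k+1})$. According as $\beta_k(t_k)\le\beta_k(1)$ or not, for each $k\le n+1$ we obtain one of the alternatives
\begin{equation}\label{B}
\begin{array}{ll}
{\rm(I)}&\theta_k\ge1-\ve\;\mbox{ and }\;B_k\ge1-\gamma_k-O(\ve),\\[0.5ex]
{\rm(II)}&B_k\ge m_k+\gamma_k-(m_k-1)\theta_k-O(\ve).
\end{array}
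\end{equation}
In particular, $B_{n+1}\ge1/2$. Thus $u_k\ge u_{n+1}\ge1/(4\Lambda^2)$ for all $k$.

\noindent{\bf Step~5:} {\em Condition \eqref{near} yields an exact cover.} Let $\cE_k$ be the energy of leader $k$ and $\cE_s$ that of the scout. Define
$$
\Delta_k:=\cE_k+\frac{D_k^2}{u_k}-\frac{D_{k-1}^2}{u_{k-1}}\;\;(k\le n),\qquad\Delta_{n+1}:=\cE_{n+1}+\cE_s-\frac{D_n^2}{u_n}-(\kappa+b_1)^2.
$$
Then $\sum_k\Delta_k\le\cE-\cE^*\le\sqrt\ve$. Fix $k\le n$, drop it from the notation, and put $x:=u_k/u_{k-1}$. We have
$$
\frac{u_{k-1}}{\lambda^2}\,\Delta\ge\frac{A^2}{1-x}+\frac{B^2+d^2}{x}-E^2.
$$
First replace $A$ and $B$ by the positive parts of their lower bounds in \eqref{A} and \eqref{B}. Then apply \eqref{H}. Since $H$ is a polynomial, errors $O(\ve)$ in its arguments change it by $O(\ve)$, uniformly in $x$.

In case (I), the right-hand side is therefore at least
$$
H(m,e,x)-E^2-O(\ve)=4E^2(x-r)^2-O(\ve).
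$$
In case (II), it is at least $H(m\theta,R,x)-E^2-O(\ve)$, where
$$
R:=\sqrt{\big(m+\gamma-(m-1)\theta\big)^2+d^2}\ge E-(m-1)\theta
$$
by \eqref{tie}. Thus $m\theta+R\ge E+\theta$. With $Z:=(m\theta+R)x-R$, we have $1-x=(m\theta-Z)/(m\theta+R)\le\theta+|Z|$. Consequently, $H(m\theta,R,x)-E^2\ge2\theta+4Z^2\ge(1-x)^2$. Since $1\le\lambda_k^2/u_{k-1}=O(1)$, both cases give
\begin{equation}\label{Dk}
\Delta_k\ge{\rm dist}^2\big(u_k/u_{k-1};\{1,r_k\}\big)-O(\ve),\qquad k\le n.
\end{equation}

Now take $k=n+1$, and put $v:=u_{n+1}$ and $\alpha:=\Pi(A-2\theta;[0,\theta])$. By \eqref{A} and \eqref{B}, up to errors $O(\ve)$ the numbers $A$, $q$, and $B$ are at least
$$
A':=2\theta+\alpha,\qquad q':=\theta-\alpha,\qquad B':=1+(m-1)(1-\theta).
$$
Arguing as above, we get
$$
\cE_{n+1}+\cE_s\ge\frac{A^2}{u_n-v}+\frac{(b_0^2+b_1^2)B^2}{v}+\frac{\kappa^2q^2}{1-v}\ge\frac{H(A',b_0B',v/u_n)}{u_n}+H(\kappa q',b_1B',v)-O(\ve).
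$$
Let $\omega:=\alpha+1-\theta\ge0$. Then $A'+b_0B'\ge D_n+\omega$ and $\kappa q'+b_1B'\ge\kappa+b_1-\omega$. Since $D_n>2$ and $\kappa+b_1<1$, it follows that
\begin{equation}\label{Dn}
\Delta_{n+1}\ge2\omega+4\big(D_nv/u_n-b_0+O(\omega)\big)^2+4\big((\kappa+b_1)v-b_1+O(\omega)\big)^2-O(\ve).
\end{equation}

By \eqref{Dk} and \eqref{Dn}, each $\Delta_k$ is at least $-O(\ve)$, and so each is at most $O(\sqrt\ve)$. Then \eqref{Dn} gives $\omega=O(\sqrt\ve)$, $v=v^*+O(\ve^{1/4})$, and $u_n=u^*+O(\ve^{1/4})$. On the other hand, \eqref{Dk} gives $u_n=\prod_{k\in S}r_k+O(\ve^{1/4})$ for some set $S$. For small $\ve$, Step~1 shows that $S$ is an exact cover.

\noindent{\bf Step~6:} {\em Passing to rational data.} Choose $\tau$ so that $\vartheta=\ve^{n+3}$. If a cover exists, the value in \eqref{norm} is at most $\vartheta(\sqrt{\cE^*}+O(\ve))$ by Step~3. If none exists, every control violates \eqref{near}. Since $\rho_{n+2}=\vartheta/\ve$, the value is then at least $\vartheta(\cE^*+\sqrt\ve)^{1/2}$.

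Replace all the speeds, including the zero ones, by positive rationals within $\ve\vartheta/N$ of them. By \eqref{stab}, the endpoint for any control $a$ moves by at most $\ve\vartheta\|a\|_{L^2}$ in the norm $\|\cdot\|_1$. So the value changes by a factor in $[1-\ve,1+\ve]$. For a suitable $\ve=2^{-{\rm poly}(n)}$, the two cases remain separated by a gap of at least $2^{-{\rm poly}(n)}$. The constants of Step~1 are built by arithmetic operations and square roots, so the speeds and a separating rational threshold are computable in polynomial time. We return to the variables $x_i$ with $L_i=1$; then $x^{des}\in C$ because $y\in K$.

Finally, on its best horizon the control from Step~3 has size $O(\vartheta)\le1$. Hence adding the constraints $|a_i|\le1$ affects neither bound. $\h$

\section{Finite-Difference Approximation for Arbitrary Destinations}\label{sec:ptas}

When the price of time is not small, the chain structure can be used to approximate the global minimum.

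\begin{theorem}\label{ptas}
Let $R\ge1$ and $\ve\in(0,1)$. If $N\max_is_i^2\le2\tau R^2$, then a process for $(M)$ with cost at most $(1+8\ve)\inf(M)$ can be found in $(2NR/\ve)^{O(R^2/\ve^2)}$ operations.
\end{theorem}
{\bf Proof}. We work with \eqref{norm}. Denote its value by $J_*$, and assume that $J_0:=\|z^0-y\|_1>0$. By \eqref{orth}, both $\int_0^1\|w\|_1dt$ and $\int_0^1\|\dot z\|_1dt$ are at most $R\vartheta\|a\|_{L^2}$. Hence $J_0/R\le J_*\le J_0$.

Let $k:=\lceil R^2/\ve^2\rceil$. Replace a control $w$ by its averages $\hat w$ over $k$ equal subintervals, which does not increase the energy. The function $\chi(t):=\int_0^t(w-\hat w)\,ds$ vanishes at the mesh points, so $\|\chi\|_{L^2}\le\|w\|_{L^2}/k$. The monotonicity of $N_K$ and \eqref{orth} give
$$
\frac{d}{dt}\|z-\hat z-\chi\|^2\le2\|\chi\|\big(\|w\|+\|\hat w\|\big).
$$
Thus $\|z(1)-\hat z(1)\|_1\le2\sqrt{N/k}\,\|w\|_{L^2}\le2\ve\vartheta\|a\|_{L^2}$. So some control that is constant on the subintervals, possibly the zero control, has cost at most $\min\{J_0,(1+3\ve)J_*\}$.

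Let $W^j$ be the integral of this control over the $j$th subinterval. By Theorem~\ref{free}(i), the states at the mesh points satisfy $z^j=\Pi(z^{j-1}+W^j;K)$. Equivalently,
\begin{equation}\label{disc}
z_i^j-z_i^{j-1}=W_i^j+Y^j_{i-1}-Y^j_i,\qquad z^j\in K,\qquad Y_i^j\ge0,\qquad Y_i^j(z^j_{i+1}-z^j_i)=0,
\end{equation}
with $Y_0^j=Y_N^j=0$. The numbers $|z_i^j-z_i^0|$, $|W_i^j|$, and $Y_i^j$ are at most $2RJ_0$. Put $\delta:=\ve J_0/(kNR)$, so that $kN\delta\le\ve J_*$. For $j\ge1$, round $z_i^j$ and $Y_i^j$ down, and $W_i^j$ toward zero, to multiples of $\delta$. The first equation in \eqref{disc} then holds up to $3\delta$, the other conditions persist, and the energy does not increase. The rounded terminal cost $\sum_i\delta\lceil|z_i^k-y_i|/\delta\rceil$ exceeds the original one by at most $2N\delta$.

Conversely, any grid array satisfying \eqref{disc} with this tolerance defines a control. Its true endpoint is within $3kN\delta$ of $z^k$ in the norm $\|\cdot\|_1$, because projections are nonexpansive. So the best grid array yields a process of cost at most $(1+8\ve)J_*$.

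Only neighboring agents are coupled in \eqref{disc}. The best array is therefore found by dynamic programming over $i$. The state consists of $(z_i^j,Y_i^j)_{j\le k}$ and the rounded terminal cost accumulated so far, and we store the least energy leading to each state. There are $(2kNR^2/\ve)^{O(k)}$ states and transitions, which gives the stated bound. $\h$

\section{Conclusions and Future Research}\label{sec:conc}

The global solvability of the corridor problem depends on the destinations. With a common destination, constant controls and permanent contacts are optimal for any number of agents, and only two scalar parameters have to be found. With individual destinations, no system of optimality conditions can lead to an exact polynomial-time method unless ${\rm P}={\rm NP}$. Under (H1) and (H2), Theorem~\ref{class} shows that the convexity behind the first case is confined to non-obtuse polyhedral cones.

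Several questions remain open. We do not know whether $(M)$ is strongly NP-hard, or whether it is hard when the speeds are comparable. It would also be useful to find conditions that are both necessary and sufficient in Theorem~\ref{class} for nonlinear drifts, and approximation schemes for the planar model.

\end{document}
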